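# Correcting Only at the Combination Step: The Minimax Error of Methods That See Only the Endpoints of Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed methods let each agent run $E$ plain gradient steps and then process only the first and last point of the run. Wu, Liao, Ding and Xiao argued that one such method, their MUSIC scheme without local correction, cannot be exact. We prove that no such method is exact, whatever its memory, adaptivity or number of rounds. The setting has $\mu$-strongly convex and $L$-smooth objectives with $\mu<L$, exact gradients, $E\ge2$, a fixed step size $\alpha<1/L$, and gradient heterogeneity at most $\zeta$ at the optimum. In the worst case over the number of agents, we determine the minimax steady-state error exactly in dimension one. In every dimension it equals, up to absolute constants,
$$\zeta\Big(\frac1\mu-\frac1L\Big)\sqrt{\big(1-(1-\alpha L)^E\big)\big(1-(1-\alpha\mu)^E\big)},$$
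and MUSIC without local correction attains this order. For $L/\mu\ge5$, splitting its correction between the two ends of each run attains the minimax error to first order in $\alpha$ in dimension one, and comes within a factor $3/2$ of it, to first order, in every dimension.

## I. Introduction and Motivation

Multiple local updates are a standard way to save communication when a network minimizes a sum of convex functions. Their cost is drift: each agent moves toward its own minimizer, and the limit of the method is displaced. One remedy changes every local step. A less intrusive one leaves the local solver alone and changes what is done with its output.

Both appear in the Multi-Updates SIngle-Combination (MUSIC) framework of Wu et al. [1]. Exact MUSIC adds the correction of exact diffusion [2] to each of $E$ local steps. A variant in [1, Sec. IV-B] applies it only at the combination step. From a comparison of upper estimates and from an experiment, the authors conclude that local correction is necessary.

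That evidence concerns one combination rule. Another rule might use momentum, choose a separate starting point for each agent, or learn the drift from many runs and subtract it. On quadratic objectives such a rule exists, because the outputs of local runs determine the Hessians and the minimizers. We therefore ask how small the error can be made by the best possible use of these outputs.

Beyond quadratics, local updates destroy information. We construct pairs of problems with different solutions on which every run of $E$ steps, by every agent and from every starting point, ends at the same point. In dimension one we find the largest possible distance between the two solutions.

### A. Related Work

**Bias of local updates.** The fixed point of federated averaging [3] is generally not optimal [5], [6]. Charles and Konečný [7] describe the trade-off between bias and conditioning on quadratics. The closest work is that of Wang [8]. She finds the exact minimax bias, under a conditioning constraint, for quadratic objectives and updates given by a shared spectral filter. Her class excludes persistent state, and her extension beyond quadratics covers proximal updates only. The lower bounds in [9], [10] concern local SGD itself, and the impossibility result in [11] concerns linear methods with one state. Our lower bound applies to every rule for processing the endpoints, including server optimizers [4] when the clients run plain gradient descent with a fixed step size.

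**Exact methods.** SCAFFOLD [12], ProxSkip [13] and Local Exact-Diffusion [14] modify every local step. FedSplit [5] uses proximal maps, whose input and output reveal a gradient. Richardson–Romberg extrapolation [15] reduces the bias using two step sizes and additional smoothness. All of these use information that our model withholds.

**Tools.** Non-uniqueness of iterative roots is classical [16], as is the central estimator of information-based complexity [17]. The upper bounds use the self-contraction of gradient descent paths [18], a Lyapunov function of the type in [13], [19], and symmetric splitting [20].

### B. Contributions and organization

Under the assumptions of Section II, we prove the following.

- Theorem 1 gives the exact minimax error of endpoint methods in dimension one, for all $E\ge2$, $0<\mu<L$ and $0<\alpha<1/L$. This value is a lower bound in every dimension.
- Theorem 2 shows that MUSIC without local correction, with unit gain, converges linearly on every connected undirected network. Its worst-case error is within an absolute factor of the minimax error in every dimension.
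- Theorem 3 shows that, for $L/\mu\ge5$ and $\alpha\to0$, a split correction attains the optimal leading constant in dimension one and loses at most a factor $3/2$ in any dimension.

Section II sets up the model. Section III treats the error floor and Section IV the methods that reach it. Section V concludes.

### C. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$. Subscripts $i$ index agents, superscripts $t$ local steps, and superscripts $k$ rounds. Throughout,
$$\kappa=L/\mu,\qquad a=1-\alpha L,\qquad b=1-\alpha\mu .$$
The notation $O(\cdot)$ refers to $\alpha\to0$, with constants depending only on $E,\mu,L$.

## II. Preliminaries

The goal of $N\ge2$ agents is to find
$$x^*=\arg\min_{x\in\mathbb R^p}\sum_{i=1}^N f_i(x).$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. The step size $0<\alpha<1/L$ and the integer $E\ge2$ are fixed.

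**Assumption 2.** For a given $\zeta>0$, $\operatorname{avg}_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.

A function as in Assumption 1 is *admissible*. A tuple $(f_i)$ satisfying both assumptions is an *instance*. Define the gradient step and the *endpoint map* by
$$T_f(x)=x-\alpha\nabla f(x),\qquad S_f=T_f^{\,E},\qquad S_i=S_{f_i}.$$

An *endpoint method* knows $N,p,\mu,L,\alpha,E,\zeta$. In round $k$ it chooses a point $z_i^k$ for each agent, receives all values $S_i(z_i^k)$, and outputs an estimate $\hat x^k$. It has no other access to the objectives. It may be centralized, adaptive and randomized, with unlimited memory and computation. The minimax steady-state error is
$$\mathcal R_p=\sup_N\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\ \mathbb E\|\hat x^k-x^*\| .$$

We use three standard facts about an admissible $f$ [21]. First, $T_f$ is a $b$-Lipschitz bijection that does not increase $f$. Second, $r=\nabla f(x)-\nabla f(y)-\mu(x-y)$ satisfies
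$$\langle r,x-y\rangle\ge\frac{\|r\|^2}{L-\mu}. \tag{1}$$
The same holds with $\mu$ replaced by $0$. Third, the descent inequality and strong convexity give, for all $x,y$,
$$\|T_f(x)-y\|^2\le b\|x-y\|^2-2\alpha\big(f(T_f(x))-f(y)\big). \tag{2}$$

## III. The Error Floor of Endpoint Methods

### A. Minimax analysis

#### 1) Additional notations

For $j=0,\dots,E$, let $\sigma_j=a^jb^{E-j}$ and
$$A_j=\frac{(1-a^j)/L+a^j(1-b^{E-j})/\mu}{1-\sigma_j},\qquad
B_j=\frac{(1-b^{E-j})/\mu+b^{E-j}(1-a^j)/L}{1-\sigma_j}.$$
Both are convex combinations of $1/L$ and $1/\mu$. Set
$$C_j=\frac{A_j+B_j}2,\qquad
D_j=\frac{B_j-A_j}2=\frac12\Big(\frac1\mu-\frac1L\Big)\frac{(1-a^j)(1-b^{E-j})}{1-\sigma_j}. \tag{3}$$
Thus $C_0=1/\mu$ and $0\le D_j<C_j$, with $D_j>0$ exactly when $0<j<E$. Define $\Gamma>0$ by
$$\Gamma^{-2}=\max_{\theta\ge0}\ \min_{0\le j\le E}h_j(\theta),\qquad
h_j(\theta)=\frac{(1+\theta C_j)^2}{C_j^2+D_j^2}-\theta^2 . \tag{4}$$
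Each $h_j$ is concave with $h_j(0)>0$ and $h_j'(0)>0$, and $h_1(\theta)\to-\infty$. Hence the maximum is positive and is attained at some $\theta^*>0$. Finally, let
$$\Lambda=\Big(\frac1\mu-\frac1L\Big)\sqrt{(1-a^E)(1-b^E)},\qquad
K_E=\max_{j\in\{0,\dots,E\}}\frac{j(E-j)^2}{16E}. \tag{5}$$

#### 2) Key lemmas

In Lemmas 1–4 the dimension is one. The first lemma constructs functions whose curvature varies with period $E$ along a gradient descent path. The endpoint map does not reveal the phase.

**Lemma 1 (Affine endpoint maps).** *Let $0\le j\le E$, $v\in\mathbb R$ and $g,\tilde g>0$. There are admissible $f,\tilde f$ such that*
$$S_f(x)=S_{\tilde f}(x)=v+\sigma_j(x-v)\ \text{ for all }x,\qquad f'(v+A_jg)=g,\qquad \tilde f'(v+B_j\tilde g)=\tilde g .$$

*Proof.* Translate so that $v=0$. Let $(s_t)_{t\in\mathbb Z}$ be $E$-periodic, with $j$ entries $a$ and $E-j$ entries $b$ per period. For $t\in\mathbb Z$ define
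$$g_0=g,\qquad g_{t+1}=s_tg_t,\qquad y_t=\alpha\sum_{n\ge t}g_n .$$
Then $y_{t+E}=\sigma_jy_t$, and $y_t$ decreases from $+\infty$ to $0$. Let $f'$ be the odd function that is affine on each $[y_{t+1},y_t]$ and has $f'(y_t)=g_t$. It is continuous, and its slope on that interval is
$$\frac{g_t-g_{t+1}}{\alpha g_t}=\frac{1-s_t}{\alpha}\in\{\mu,L\}.$$
So $f$ is admissible.

The map $T_f$ sends $[y_{t+1},y_t]$ affinely and increasingly onto $[y_{t+2},y_{t+1}]$. Hence $S_f$ sends it in the same way onto $[\sigma_jy_{t+1},\sigma_jy_t]$. By oddness, $S_f(x)=\sigma_jx$ on $\mathbb R$. Moreover,
$$y_0=\frac{\alpha g}{1-\sigma_j}\sum_{t=0}^{E-1}\prod_{n=0}^{t-1}s_n .$$
If the period $s_0,\dots,s_{E-1}$ lists its entries $a$ first, then $y_0=A_jg$. If it lists its entries $b$ first, then $y_0=B_jg$. The first choice gives $f$. The second, with $\tilde g$ in place of $g$, gives $\tilde f$. ∎

These functions are extremal among all pairs with a common endpoint map, affine or not.

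**Lemma 2 (Compatible gradients).** *Let $f,\tilde f$ be admissible with $S_f=S_{\tilde f}$. Let $x_1<x_2$, $g=f'(x_1)$ and $\tilde g=\tilde f'(x_2)$. Then, for some $j\in\{0,\dots,E\}$,*
$$x_2-x_1\le C_j(\tilde g-g)+D_j|\tilde g+g| . \tag{6}$$

*Proof.* Both functions are minimized at the unique fixed point $v$ of $S_f$. If $x_1\le v\le x_2$, strong convexity gives $\tilde g-g\ge\mu(x_2-x_1)$, which is (6) with $j=0$. Reflecting the line and exchanging the two functions preserves (6). We may therefore assume $v<x_1<x_2$, so that $g,\tilde g>0$.

Define the increasing bijections
$$U(x)=x_1-\alpha g+\max\{a(x-x_1),\,b(x-x_1)\},$$
$$V(x)=x_2-\alpha\tilde g+\min\{a(x-x_2),\,b(x-x_2)\}.$$
Difference quotients of $T_f$ and $T_{\tilde f}$ lie in $[a,b]$, so $T_f\le U$ and $V\le T_{\tilde f}$. By monotonicity,
$$V^E\le S_{\tilde f}=S_f\le U^E . \tag{7}$$

For $0\le j<E$ put $\xi_j=U^{-(E-1-j)}(x_1)$ and $\tilde\xi_j=V^{-j}(x_2)$. Also put $\xi_{-1}=\tilde\xi_E=+\infty$ and $\xi_E=\tilde\xi_{-1}=-\infty$. Since $U(x_1)<x_1$ and $V(x_2)<x_2$, the sequence $\xi_j$ decreases and the sequence $\tilde\xi_j$ increases.

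From a point of $[\xi_j,\xi_{j-1}]$, the orbit of $U$ takes $E-j$ steps on the branch of slope $b$ and then $j$ steps on the branch of slope $a$. On this interval,
$$U^E(x)=\sigma_jx+(1-\sigma_j)(x_1-A_jg).$$
From a point of $[\tilde\xi_{j-1},\tilde\xi_j]$, the orbit of $V$ takes $j$ steps of slope $a$ and then $E-j$ steps of slope $b$. On this interval,
$$V^E(x)=\sigma_jx+(1-\sigma_j)(x_2-B_j\tilde g).$$

Let $j\ge0$ be the least index with $\xi_j\le\tilde\xi_j$. Then $\tilde\xi_{j-1}<\xi_{j-1}$, so the two intervals share a real point. At that point (7) gives
$$x_2-x_1\le B_j\tilde g-A_jg=C_j(\tilde g-g)+D_j(\tilde g+g).\qquad∎$$

It remains to choose the population of agents. A *design* is a finite list of points $(u_l,m_l)\in\mathbb R^2$, with indices $j_l\in\{0,\dots,E\}$ and probability weights $\pi_l$, such that
$$\sum_l\pi_lu_l=0,\qquad C_{j_l}u_l+D_{j_l}|m_l|\ge1\ \text{ for all }l .$$
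Its *cost* is $\sum_l\pi_l(u_l^2+m_l^2)$. The design is *tight* if its weights are rational and every point satisfies $C_{j_l}u_l+D_{j_l}m_l=1$ and $m_l+u_l>0$.

**Lemma 3 (Cheapest design).** *Every design costs at least $\Gamma^{-2}$. There are tight designs with cost arbitrarily close to $\Gamma^{-2}$.*

*Proof.* For a point $(u,m)$ with index $j$ and for $\theta\ge0$, the Cauchy–Schwarz inequality gives
$$1+\theta C_j\le C_j(u+\theta)+D_j|m|\le\sqrt{C_j^2+D_j^2}\,\sqrt{(u+\theta)^2+m^2}.$$
Hence $u^2+m^2+2\theta u\ge h_j(\theta)$. Averaging at $\theta=\theta^*$ proves the first claim.

For the second, set
$$\lambda_j=\frac{1+\theta^*C_j}{C_j^2+D_j^2},\qquad u_j=\lambda_jC_j-\theta^*,\qquad m_j=\lambda_jD_j .$$
Direct substitution gives
$$C_ju_j+D_jm_j=1,\qquad 2u_j=h_j'(\theta^*),\qquad u_j^2+m_j^2+2\theta^*u_j=h_j(\theta^*).$$
Also $m_j+u_j>0$, because $C_j(C_j+D_j)\ge C_j^2+D_j^2$.

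Since $\theta^*$ is an interior maximizer of $\min_jh_j$, zero is a convex combination of the derivatives $h_j'(\theta^*)$ over the indices with $h_j(\theta^*)=\Gamma^{-2}$. Its weights give a design of cost exactly $\Gamma^{-2}$.

Some index of positive weight has $D_j>0$, since $D_j=0$ implies $u_j=1/C_j>0$. Replace the weights by nearby rational weights. Then move the point with that index along its line $C_ju+D_jm=1$ to restore $\sum\pi_lu_l=0$. As the rational approximation improves, the movement and the change in cost tend to zero, so the design is eventually tight. ∎

**Lemma 4 (Indistinguishable instances).** *For every tight design of cost $H$, there are two instances with the same endpoint maps whose solutions are $-\zeta/\sqrt H$ and $\zeta/\sqrt H$.*

*Proof.* For a point $(u,m)$ with index $j$, let $g=m-u$ and $\tilde g=m+u>0$. Then $B_j\tilde g-A_jg=2$. We first find admissible $f,\tilde f$ with
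$$S_f=S_{\tilde f},\qquad f'(-1)=g,\qquad \tilde f'(1)=\tilde g .$$
If $g>0$, use Lemma 1 with $v=-1-A_jg=1-B_j\tilde g$. If $g\le0$, then $2=B_j\tilde g+A_j|g|$ lies between $(\tilde g-g)/L$ and $(\tilde g-g)/\mu$. In this case one quadratic, of curvature $(\tilde g-g)/2\in[\mu,L]$, serves as both $f$ and $\tilde f$.

Associate a pair of agents with the point. They hold $f(x)$ and $\tilde f(-x)$ in the first problem, and $\tilde f(x)$ and $f(-x)$ in the second. Each agent has the same endpoint map in both problems. The gradients of the pair are $(g,-\tilde g)$ at $-1$ in the first problem, and $(\tilde g,-g)$ at $1$ in the second. Their sums are $-2u$ and $2u$, and their mean square is $u^2+m^2$.

Take numbers of pairs proportional to the weights. Since $\sum\pi_lu_l=0$, the solutions are $-1$ and $1$, and the mean square gradient at each solution is $H$. Finally, replace every objective $f$ by $e^2f(\cdot/e)$ with $e=\zeta/\sqrt H$. This preserves admissibility and equality of endpoint maps, and multiplies solutions and gradients by $e$. ∎

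**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal R_1=\Gamma\zeta,\qquad\text{and}\qquad \mathcal R_p\ge\Gamma\zeta\ \text{ for every }p .$$

*Proof.* **Lower bound.** By Lemmas 3 and 4, there are two scalar instances with the same endpoint maps and solutions $\pm e$, where $e$ is arbitrarily close to $\Gamma\zeta$. The output $\hat x^k$ of any endpoint method has the same law on both, and
$$\mathbb E|\hat x^k-e|+\mathbb E|\hat x^k+e|\ge2e\quad\text{for every }k.$$
On one of the instances the steady-state error is therefore at least $e$. For $p>1$, add $\frac\mu2\|\cdot\|^2$ in the remaining coordinates to every objective.

**Upper bound.** Consider two scalar instances with the same endpoint maps and solutions $x_1<x_2$. Let $g_i=f_i'(x_1)$ and $\tilde g_i=\tilde f_i'(x_2)$. By Lemma 2, the points
$$u_i=\frac{\tilde g_i-g_i}{x_2-x_1},\qquad m_i=\frac{\tilde g_i+g_i}{x_2-x_1},$$
with weights $1/N$, form a design. Its cost is at most $4\zeta^2/(x_2-x_1)^2$. Lemma 3 gives
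$$x_2-x_1\le2\Gamma\zeta . \tag{8}$$

Now let a method query all agents at the $k$th rational number in round $k$. Let $X_k$ be the set of solutions of all instances consistent with the answers so far. The method outputs $(\inf X_k+\sup X_k)/2$.

The first answers bound the local minimizers $v_i$, because $|x-v_i|\le|x-S_i(x)|/(1-b^E)$. So the nested sets $X_k$ are bounded. By the Arzelà–Ascoli theorem, any sequence of instances whose $k$th member is consistent with round $k$ has a subsequence whose derivatives converge locally uniformly. The limit is an instance, the solutions converge to its solution, and its endpoint maps equal the true ones on $\mathbb Q$, hence on $\mathbb R$.

Applying this to pairs that nearly attain the diameter of $X_k$, we obtain $\lim_k\operatorname{diam}X_k\le2\Gamma\zeta$ from (8). Since $x^*\in X_k$, the steady-state error is at most $\Gamma\zeta$. ∎

Two explicit designs give closed-form estimates of $\Gamma$.

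**Corollary 1.** *We have $\Gamma\ge\Lambda/24$. If $\kappa\ge5$, then also $\Gamma\ge\alpha\sqrt{(\kappa-1)K_E}-O(\alpha^2)$.*

*Proof.* Both designs mix a point of index $j$ and weight $\pi$ with the point $(\mu,0)$ of index $0$ and weight $1-\pi$.

For the first bound take $j=\lfloor E/2\rfloor$, the point $(-1/C_j,\,2/D_j)$, and $\pi=\mu C_j/(1+\mu C_j)$. The cost is
$$\frac{\mu}{C_j}+\frac{4\pi}{D_j^2}\le\frac{5\mu C_j}{D_j^2}.$$
Write $P_1=1-a^j$ and $Q_1=1-b^{E-j}$. Since $j\le E-j\le2j$, concavity gives $P_1\le\kappa(1-b^j)\le\kappa Q_1$ and $Q_1\le1-a^{2j}\le2P_1$. Consequently
$$\mu C_j\le\frac{Q_1+P_1/\kappa}{1-\sigma_j}\le\frac{2Q_1}{1-\sigma_j},\qquad 1-\sigma_j\le P_1+Q_1\le3P_1 .$$
Lemma 3 and (3) now give $\Gamma^2\ge(1/\mu-1/L)^2P_1Q_1/120$. By concavity in the exponent,
$$P_1Q_1\ge\frac{j(E-j)}{E^2}(1-a^E)(1-b^E)\ge\frac29(1-a^E)(1-b^E).$$
Hence $\Gamma^2\ge\Lambda^2/540$.

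For the second bound let $j$ attain $K_E$. It equals $\lfloor E/3\rfloor$ or $\lceil E/3\rceil$. We have $\lfloor E/3\rfloor\ge E/4$ unless $E$ is $2$ or $5$, and then $j$ is $1$ or $2$, respectively. Thus $j\ge E/4$ in all cases. Set
$$\bar h=\mu+\frac jE(L-\mu),\qquad u=2\mu-\bar h,\qquad m=\frac{1-C_ju}{D_j},\qquad \pi=\frac{E}{j(\kappa-1)}\le1 .$$
Then $\pi u+(1-\pi)\mu=0$. Expanding (3) gives
$$C_j=\frac{1+O(\alpha)}{\bar h},\qquad D_j=\frac{\alpha(E-j)(\bar h-\mu)}{2\bar h}\,(1+O(\alpha)),\qquad m=\frac{4+O(\alpha)}{\alpha(E-j)} .$$
The cost is $\pi m^2+O(1)=(1+O(\alpha))/\big(\alpha^2(\kappa-1)K_E\big)$, and Lemma 3 applies. ∎

### B. A numerical example

Two agents already force a positive error. For $0<j<E$, the single point $(0,1/D_j)$ is a tight design, and it yields two-agent instances with solutions $\pm D_j\zeta$.

Take $E=2$, $\alpha=1$, $\mu=1/4$ and $L=1/2$, so that the condition $\alpha\le1/(2L)$ of [1] holds. Then $\sigma_1=3/8$, $A_1=2.4$ and $B_1=2.8$. With $v=0$ and $g=\tilde g=1$, gradient descent on the two functions of Lemma 1 follows
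$$2.4\to1.4\to0.9,\qquad\qquad 2.8\to1.8\to1.05 .$$
Both endpoint maps are $x\mapsto3x/8$, but the gradient equals $1$ at different places. Here $\max h_1=h_1(65)=25<h_0(65)<h_2(65)$. Hence $\Gamma=D_1=1/5$, and the scalar minimax error is exactly $\zeta/5$.

## IV. MUSIC Without Local Correction

**Algorithm description.** Let $W$ be a symmetric doubly stochastic matrix whose graph is connected, and let $Z=\frac12(I+W)\otimes I_p$. Let $\rho<1$ be the second largest eigenvalue of $\frac12(I+W)$. Stack the agents' vectors, and let $S$ apply $S_i$ to block $i$. For a parameter $\eta\in[0,\frac12]$, any $x^0$, and $c^0=0$, iterate
$$\begin{aligned}
z^k&=x^k+\eta c^k, &&\textbf{(shift the start)}\\
y^k&=S(z^k)+(1-\eta)c^k, &&\textbf{(run, then correct)}\\
x^{k+1}&=Zy^k,\qquad c^{k+1}=c^k+x^{k+1}-y^k. &&\textbf{(combine)}
\end{aligned}\tag{9}$$
This is an endpoint method that communicates one vector per round. For $\eta=0$ we have $c^{k+1}=x^{k+1}-S(x^k)$, so (9) is the variant in [1, Sec. IV-B] with gain $\beta=1$. We call the choice $\eta=(E-1)/(2E)$ the *split correction*.

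### A. Convergence analysis

**Lemma 5 (Linear convergence).** *Suppose that $\eta=0$ or $\alpha LE\le1$. Then all $x_i^k$ converge to a common point $\hat x$. In a fixed Euclidean norm, the squared distance of $(x^k,c^k)$ to its limit contracts in each round by the factor $1-\frac14\min\{1-b^{2E},1-\rho\}$ or better. The limit satisfies*
$$z_i=\hat x+\eta c_i,\qquad c_i=z_i-S_i(z_i),\qquad \sum_ic_i=0. \tag{10}$$

*Proof.* The subspace $\sum_ic_i=0$ is invariant. On it, use the squared norm $\Phi=\|x\|^2+\langle c,(I-Z)^\dagger c\rangle$, where $\dagger$ denotes the pseudoinverse. In the following estimates, $x,c,z,y$ denote differences between two trajectories, and $s$ denotes the difference of the values of $S$.

Since $c^+=c-(I-Z)y$ and $Z^2\preceq Z$,
$$\Phi^+\le\langle c,(I-Z)^\dagger c\rangle-\|c\|^2+\|y-c\|^2 .$$
Let $\Delta=\|z\|^2-\|s\|^2\ge(1-b^{2E})\|z\|^2$. Substituting $y-c=x-(z-s)$ and $x=z-\eta c$ gives
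$$\Phi^+\le\Phi-\|c\|^2-\Delta+2\eta\langle c,z-s\rangle . \tag{11}$$
For $\eta=0$, the decrease is at least $(1-b^{2E})\|x\|^2+\|c\|^2$.

Now let $\alpha LE\le1$, and let $d^0=z,\dots,d^E=s$ be the differences along the local runs. By (1) with $\mu$ replaced by $0$,
$$\|d^t\|^2-\|d^{t+1}\|^2\ge\Big(\frac2{\alpha L}-1\Big)\|d^t-d^{t+1}\|^2\ge E\|d^t-d^{t+1}\|^2 .$$
Summing and using the Cauchy–Schwarz inequality gives $\Delta\ge\|z-s\|^2$. So the last term of (11) is at most $\frac12\Delta+\frac12\|c\|^2$. Since $\|z\|^2\ge\frac12\|x\|^2-\frac14\|c\|^2$, the decrease is at least $\frac14(1-b^{2E})\|x\|^2+\frac38\|c\|^2$.

In both cases the contraction follows from $\|c\|^2\ge(1-\rho)\langle c,(I-Z)^\dagger c\rangle$. Banach's theorem gives a unique fixed point. At that point $(I-Z)y=0$, so $x=y$ is a consensus vector, and (10) follows. ∎

For $\eta=0$, (10) says that $\hat x=\operatorname{avg}_iS_i(\hat x)$. The limit is thus the fixed point of federated averaging, whatever the network.

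**Lemma 6 (Bounded bias).** *Let $\hat x=\operatorname{avg}_iS_i(\hat x)$ and $Q=1-b^E$. In every dimension:*

1. $\|\hat x-x^*\|\le(\kappa-1)\,Q\,\zeta/\mu$;
2. $\|\hat x-x^*\|\le\sqrt{\kappa-1}\,Q\,\zeta/\mu$ *if* $Q\le1/2$;
3. $\|\hat x-x^*\|\le2\sqrt Q\,\zeta/\mu$.

*Proof.* Translate so that $x^*=0$. Put $g_i=\nabla f_i(0)$ and $r_i(x)=\nabla f_i(x)-g_i-\mu x$, and note that $\operatorname{avg}_ig_i=0$. A local run from a common point $x$ satisfies
$$x_i^t=b^tx-\frac{1-b^t}{\mu}g_i-\alpha\sum_{n<t}b^{t-1-n}r_i(x_i^n). \tag{12}$$

*Part 1.* Start at $x=0$. Successive step lengths contract by $b$, so $\|x_i^t\|\le Q\|g_i\|/\mu$ for $t\le E$. By (1), $\|r_i(x_i^t)\|\le(\kappa-1)Q\|g_i\|$. Averaging (12) at $t=E$ gives
$$\|\operatorname{avg}_iS_i(0)\|\le(\kappa-1)Q^2\zeta/\mu .$$
The map $\operatorname{avg}_iS_i$ is $(1-Q)$-Lipschitz, so $Q\|\hat x\|\le\|\operatorname{avg}_iS_i(0)\|$.

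*Part 2.* Start at $x=\hat x$. Set $w_i^t=b^{-t}r_i(x_i^t)$, $\omega_t=(b^{-t}-1)/\mu$ and $\Sigma=\sum_{t<E}b^{-t}$. Then (12) becomes
$$\hat x=b^{-t}x_i^t+\omega_tg_i+\frac\alpha b\sum_{n<t}w_i^n . \tag{13}$$
Averaging at $t=E$ gives $\operatorname{avg}_i\sum_{t<E}w_i^t=-\mu\Sigma\hat x$.

Take the inner product of (13) with $w_i^t$ and sum over $t<E$. Use (1), the inequality $\sum_{n<t<E}\langle w_i^t,w_i^n\rangle\ge-\frac12\sum_{t<E}\|w_i^t\|^2$, and $\alpha/b\le1/(L-\mu)$. This gives
$$\sum_{t<E}\langle w_i^t,\hat x\rangle\ge\sum_{t<E}\Big(\frac{\|w_i^t\|^2}{2(L-\mu)}+\omega_t\langle w_i^t,g_i\rangle\Big)\ge-\frac{L-\mu}2\|g_i\|^2\sum_{t<E}\omega_t^2 .$$
If $Q\le1/2$, then $\omega_t\le b^{-t}Q/\mu$ and $b^{-t}\le2$, so $\sum_{t<E}\omega_t^2\le2\Sigma Q^2/\mu^2$. Averaging over $i$ yields $\mu\|\hat x\|^2\le(L-\mu)Q^2\zeta^2/\mu^2$.

*Part 3.* Again start at $\hat x$. Inequality (2) with $y=x_i^E$ shows that $\|x_i^t-x_i^E\|$ is nonincreasing for $t\le E$. Hence $\|x_i^t-\hat x\|\le2\|x_i^E-\hat x\|$. With $\delta^2=\operatorname{avg}_i\|x_i^E-\hat x\|^2$, it follows that
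$$\operatorname{avg}_i\big(f_i(x_i^t)-f_i(0)\big)\ge\operatorname{avg}_i\langle g_i,x_i^t\rangle=\operatorname{avg}_i\langle g_i,x_i^t-\hat x\rangle\ge-2\zeta\delta .$$
Iterate (2) with $y=0$ and average over $i$. Since $\operatorname{avg}_i\|x_i^E\|^2=\|\hat x\|^2+\delta^2$, we obtain
$$Q\|\hat x\|^2\le\frac{4Q}{\mu}\zeta\delta-\delta^2\le\frac{4Q^2\zeta^2}{\mu^2}.\qquad∎$$

**Theorem 2.** *Under Assumptions 1 and 2, method (9) with $\eta=0$ converges linearly to a point $\hat x$ with $\|\hat x-x^*\|\le4\Lambda\zeta$. Consequently, in every dimension,*
$$\frac{\Lambda\zeta}{24}\le\mathcal R_p\le4\Lambda\zeta .$$

*Proof.* Convergence is Lemma 5. Let $P=1-a^E\ge Q$, so that $\Lambda=(1-1/\kappa)\sqrt{PQ}/\mu$. If $\kappa\le4$, part 1 of Lemma 6 gives $\|\hat x-x^*\|\le\kappa\Lambda\zeta$.

Let $\kappa>4$, so that $\sqrt{PQ}/\mu\le\frac43\Lambda$. If $P\ge1/2$, part 3 gives the bound $2\sqrt{2PQ}\,\zeta/\mu\le4\Lambda\zeta$. If $P<1/2$, then
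$$\kappa Q\le\alpha LE\le-\ln(1-P)\le2P,$$
and part 2 gives the bound $\sqrt{2PQ}\,\zeta/\mu\le2\Lambda\zeta$.

The lower bound on $\mathcal R_p$ follows from Theorem 1 and Corollary 1. ∎

To first order, the split correction centers the $E$ gradient evaluations of each agent at the consensus point. This is enough to reach the optimal scalar constant.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $E,\mu,L$ fixed and $\kappa\ge5$. As $\alpha\to0$,*
$$\Gamma=\alpha\sqrt{(\kappa-1)K_E}+O(\alpha^2),\qquad\text{where}\qquad \frac{E^2-1}{108}\le K_E\le\frac{E^2}{108}. \tag{14}$$
*The limit $\hat x$ of (9) with the split correction satisfies, uniformly over instances and networks,*
$$\|\hat x-x^*\|\le(1+O(\alpha))\,\Gamma\zeta\ \text{ if }p=1,\qquad
\|\hat x-x^*\|\le\big(\tfrac32+O(\alpha)\big)\,\Gamma\zeta\ \text{ for every }p .$$

*Proof.* The upper bound on $K_E$ follows by maximizing over real $j$. For the lower bound, write $E=3j$ or $E=3j\pm1$. Then $j(E-j)^2-\frac4{27}E(E^2-1)$ equals $4j/9$ or $j/9$, respectively, and is positive.

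Take $x^*=0$ and $\alpha LE\le1/2$, and keep the notation $g_i,r_i$ of Lemma 6. Let $e=\|\hat x\|$. Let $x_i^t$ be the run from the point $z_i$ in (10), and put
$$\bar g_i=\frac1E\sum_{t<E}\nabla f_i(x_i^t)=\frac{c_i}{\alpha E},\qquad n_t=\frac{E-1}2-t .$$
Any two gradients on this run differ by at most $\alpha LE\|\nabla f_i(z_i)\|$. Hence $\|\nabla f_i(z_i)\|\le2\|\bar g_i\|$. Since $z_i=\hat x+\alpha\frac{E-1}2\bar g_i$, we get
$$x_i^t=\hat x+\alpha n_t\bar g_i+O(\alpha^2\|\bar g_i\|).$$
Smoothness gives $\|\bar g_i-g_i\|=O(e+\alpha\|\bar g_i\|)$, which is $O(e+\alpha\|g_i\|)$ for small $\alpha$. Therefore
$$x_i^t=\hat x+\alpha n_tg_i+O(\alpha e+\alpha^2\|g_i\|).$$
Insert this in $\operatorname{avg}_i\bar g_i=0$ and take the inner product with $\hat x$:
$$\mu e^2=-\operatorname{avg}_i\frac1E\sum_{t<E}\big\langle r_i(\hat x+\alpha n_tg_i),\hat x\big\rangle+O(\alpha e^2+\alpha^2\zeta e). \tag{15}$$

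*Dimension one.* By reflection assume $\hat x=e$. We have $-r_i(y)\le(L-\mu)\max\{-y,0\}$. The numbers $n_t$ are symmetric about zero, and the $j$ largest of them sum to $j(E-j)/2$. So agent $i$ contributes to (15) at most
$$(L-\mu)\max_j\frac{je}{E}\Big(\frac{\alpha|g_i|(E-j)}2-e\Big)\le(L-\mu)K_E\,\alpha^2g_i^2 .$$
Solving (15) for $e$ gives $e\le\alpha\zeta\sqrt{(\kappa-1)K_E}+O(\alpha^2\zeta)$. Since (9) is an endpoint method, this also bounds $\Gamma\zeta$ from above by Theorem 1. Together with Corollary 1, this proves (14) and the scalar claim.

*Any dimension.* For $r=r_i(\hat x+\alpha n_tg_i)$, inequality (1) gives
$$-\langle r,\hat x\rangle\le-\frac{\|r\|^2}{L-\mu}+\alpha n_t\langle r,g_i\rangle\le\frac{L-\mu}4\,\alpha^2n_t^2\|g_i\|^2 .$$
The mean of $n_t^2/4$ over $t<E$ is $(E^2-1)/48\le\frac94K_E$. Substitution in (15) completes the proof. ∎

### B. Discussion

#### 1) Asymptotic error bound

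For $\kappa\ge2$, Theorem 2 gives three regimes:
$$\mathcal R_p=\Theta\Big(\zeta\,\min\Big\{\alpha E\sqrt\kappa,\ \sqrt{\frac{\alpha E}{\mu}},\ \frac1\mu\Big\}\Big).$$
In the worst case, no processing of endpoints improves on the steady-state error of federated averaging by more than an absolute factor.

The constant can be improved. By [8], the worst-case bias of federated averaging on quadratics, approached by scalar instances, is
$$\frac{q(\mu)-q(L)}{2\sqrt{\mu L\,q(\mu)q(L)}}\,\zeta=\frac{\alpha(E-1)(\kappa-1)}{4\sqrt\kappa}\,\zeta+O(\alpha^2\zeta),\qquad q(h)=\frac{1-(1-\alpha h)^E}{h}.$$
The ratio of this leading term to that of $\Gamma\zeta$ tends to $3\sqrt3/2\approx2.6$ as $E,\kappa\to\infty$.

#### 2) Necessity of local correction

Theorem 1 gives a precise form to the conclusion of [1]. A run of corrected steps $x\mapsto x-\alpha\nabla f_i(x)+c$ returns to its start exactly when $c=\alpha\nabla f_i(x)$, because the step is a contraction. The endpoints of corrected runs therefore determine the gradients, whereas those of uncorrected runs do not. The theorem does not restrict methods that read intermediate iterates or change the step size.

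#### 3) Choices of $E$

In dimension one, the benefit of varying the run length depends only on a greatest common divisor.

**Corollary 2.** *Let $p=1$, keep $\alpha$ fixed, and let a method choose the length of each run from a nonempty set $\mathcal H$ of positive integers. If $\gcd\mathcal H=E\ge2$, the minimax steady-state error is $\Gamma\zeta$. If $\gcd\mathcal H=1$, it is zero.*

*Proof.* Let $E=\gcd\mathcal H$. Every permitted run is a composition of runs of length $E$, so the lower bound persists when $E\ge2$. Conversely, $T_f$ is a bijection, so by Bézout's identity finitely many maps $T_f^n$ with $n\in\mathcal H$ determine $T_f^E$. The method in the proof of Theorem 1, querying these lengths in turn, gives the upper bound. When $E=1$, the map $T_f$ determines $f'$, and the right side of (8) is replaced by zero. ∎

#### 4) Regularity of the hard objectives

The functions of Lemma 1 are piecewise quadratic, with pieces accumulating at the local minimizer. Requiring $C^\infty$ objectives does not give a deterministic method a better worst-case guarantee at any fixed round.

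To see this, build the hard pair with curvatures $\mu'>\mu$ and $L'<L$ close to $\mu$ and $L$. The value (4) is continuous in these parameters. Up to the given round, the runs evaluate each derivative at finitely many points. Mollify the derivative, and restore its values at those points and at the solution with small smooth bumps. The resulting objectives are admissible and produce the same answers and solutions. This argument gives no uniform bound on third derivatives.

## V. Conclusion and Future Work

On smooth strongly convex problems, the endpoints of $E\ge2$ uncorrected gradient steps with a fixed step size do not determine the solution. We computed the resulting minimax error exactly in dimension one and up to absolute constants in every dimension. MUSIC without local correction has the optimal order. For $\kappa\ge5$, splitting its correction gives the optimal first-order constant in dimension one. We have not determined the exact constant in higher dimensions, the dependence on a prescribed number of agents, or the error under a prescribed Lipschitz constant of the Hessians.
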